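# Exact Compression of Minimum Cost Flow Problems, With and Without Set-Constraints

Claude

*Autonomous unpublished manuscript*

A network with $k$ unit sources and sinks has a minimum flow cost for each of the $2^k$ ways of switching them on. This paper asks how much must be kept in order to know all these costs exactly. With ordinary integer capacities, a semidefinite program of order at most $k^2/4+1$ is enough, whatever the size of the network and whatever its costs. With polymatroid constraints that are linear over one field, the optimal flows can be chosen in an affine space of dimension at most $k^2/4$. No polynomial bound holds when two fields are mixed, and for arbitrary matroids the bound is exponential.

## I. INTRODUCTION

Hassin [11] and Lawler and Martel [18] showed that the main theorems on network flows remain true when arc capacities are replaced by polymatroids. We study a question on which the two models differ. A large network meets the outside only through $k$ terminals, each of which supplies or absorbs one unit or nothing. Can its table of $2^k$ optimal costs be described in space polynomial in $k$? For ordinary networks without costs this is known to be possible [14, 15]. We prove that it is possible with costs, and we examine which set-constraints allow it.

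Definitions and earlier work are given in Sec. II. Sec. III treats set-constraints that are linear over one field. The optimal flows can then be chosen in an affine space of dimension at most $k^2/4$. If the costs are non-negative integers and the finite entries of the table are at most $W$, the table can be encoded in $O(k^3+k^2\log(W+1))$ bits.

The next three sections concern ordinary integer capacities. Sec. IV contains the main result: for arbitrary real costs, the network is equivalent to a semidefinite program of order at most $k^2/4+1$. For integer entries between $0$ and $W$, this gives a record of the table whose length and query time are polynomial in $k$ and $\log W$. Sec. V shows that, for non-negative costs, one subnetwork of treewidth $O(k^5\log k)$ contains an optimal flow for every feasible demand. Sec. VI gives a randomized algorithm which, for non-negative integer costs, builds an equivalent network on $O(k^3(W+1))$ nodes.

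Finally, Sec. VII shows that both bounds of Sec. III fail for the intersection of a binary and a ternary matroid. For general matroids they fail exponentially.

Two limitations should be stated. We obtain the semidefinite program by solving $2^k$ flow problems, and we do not know how to construct it in polynomial time. We also do not know whether the factor $W+1$ can be removed when the equivalent object must itself be a network.

## II. NOTATION AND TERMINOLOGY

Let $(N,A)$ be a directed network, possibly with parallel arcs, and let $c_a$ be the unit cost of arc $a$. The arcs leaving and entering node $i$ form the sets $A_i^+$ and $A_i^-$. On the subsets of these sets we are given functions $r_i^+$ and $r_i^-$. They are integer valued, nondecreasing, submodular, and zero on the empty set.

The set $T$ of *terminals* consists of $p$ sources and $q$ sinks, and $k=p+q\geqslant 2$. Thus $pq\leqslant k^2/4$. The sources and sinks located at node $i$ form the sets $T_i^+$ and $T_i^-$. A terminal of larger capacity is counted as several terminals at one node.

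A *demand* is a vector $z\in\{0,1\}^T$. It is *balanced* if it switches on equally many sources and sinks. Writing $x(S)=\sum_{a\in S}x_a$, we consider the following problem:

$$\text{Minimize } \sum_{a\in A}c_ax_a \tag{1}$$

subject to

$$\begin{aligned}
&x(A_i^+)-x(A_i^-)=x(T_i^+)-x(T_i^-) &&\forall i\in N,\\
&x(S)\leqslant r_i^+(S) &&\forall i\in N,\ S\subseteq A_i^+,\\
&x(S)\leqslant r_i^-(S) &&\forall i\in N,\ S\subseteq A_i^-,\\
&x_\tau=z_\tau &&\forall \tau\in T,\\
&x\geqslant 0.
\end{aligned}$$

A *flow* for $z$ is an integral solution $x\in Z^{A\cup T}$. If (1) is feasible, its optimum is attained by a flow [21]. We put $c_\tau=0$ for $\tau\in T$.

Let $f(z)$ be the optimal value, with $f(z)=\infty$ for infeasible demands. Two networks are *equivalent* if they have the same function $f$. For feasible $z$, let $x(z)$ be the lexicographically smallest optimal flow, with respect to a fixed ordering of the coordinates.

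The network is *linear over the field $F$* if each function $r_i^{\pm}$ has the form $S\mapsto\dim\sum_{a\in S}V_a^{\pm}$ for subspaces $V_a^\pm$ of a vector space over $F$. It is *ordinary* if the constraints are just integer capacities of single arcs. An ordinary network is linear over every field. We always split its arcs into parallel arcs of capacity one.

Fixed integer supplies, integer lower bounds and negative costs add nothing to ordinary networks. They disappear on passing to the residual network of one optimal flow, with reduced costs. This only complements some coordinates of $z$ and adds an affine function to $f$. In particular, assignment problems with $k$ optional rows and columns are included.

Earlier work on equivalent networks deals mostly with cuts. Hagerup et al. [10] bounded their size by a function of the number of terminals. When terminal capacities are unbounded, exponential size is necessary [17]. For unit terminals, Kratsch and Wahlström obtained a polynomial encoding [14] and a network on $O(k^3)$ nodes [15]. See [1, 23] for matchings and path packings. These results have no costs. The encoding extends to costs by means of truncated power series, but its length then grows with $W$ rather than $\log W$. Distance-preserving reductions [16] have costs, but only one unit of flow.

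In a closely related matroid setting, Husić et al. [12] count free cost parameters. They remark that their count does not seem to extend to the model which contains matroid intersection. Theorem 6 shows that the number of parameters can indeed be exponential there.

## III. THE SPAN OF THE OPTIMAL FLOWS

We first express all the flows through one $p\times q$ matrix, using the familiar method of transfer matrices [13, 14]. If the rows of a matrix $H$ correspond to the sources and its columns to the sinks, then $H[z]$ denotes the submatrix of the terminals switched on by $z$.

**Lemma 1.** Let the network be linear over $F$, and let $t_a$, $a\in A\cup T$, be indeterminates. There are an extension field $K$ of $F$, a $p\times q$ matrix $H$ over $K(t)$, and a polynomial $\Phi_z\in K[t]$ for each balanced $z$, such that:

(a) the monomial $t^x$ occurs in $\Phi_z$ if and only if $x$ is a flow for $z$;

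(b) terms of different flows do not cancel when powers of one indeterminate $\epsilon$ are substituted for the $t_a$;

(c) $\Phi_z=\Phi_0\det H[z]$, and $\Phi_0$ has constant term 1.

*Proof:* Fix a basis of every $V_a^+$ and $V_a^-$. For each arc $a$ and each pair of basis vectors $v\in V_a^+$, $w\in V_a^-$, make a copy $e$ of $a$ with $v_e=v$ and $w_e=w$. Let $E$ be the set of copies. Regard a source $\tau$ as entering its node, and give it a vector $w_\tau$ in a new dimension. Regard a sink as leaving its node, and give it a vector $v_\tau$ in a new dimension.

Let $I$ and $O$ be the sources and sinks switched on by $z$. Call $X\subseteq E$ *admissible* if the following holds at each node: equally many elements of $X\cup I\cup O$ enter and leave, the entering vectors $w_e$ are independent, and the leaving vectors $v_e$ are independent.

Counting the copies of each arc in an admissible set gives a flow. Conversely, every flow $x$ arises in this way. Indeed, Rado's theorem [21] states that sets of vectors have independent representatives if every $m$ of the sets span a space of dimension at least $m$. Apply it at each node, taking the basis of $V_a^+$ exactly $x_a$ times. Do the same for $V_a^-$, and pair the chosen vectors within each arc.

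For each node $i$ let $G_i$ be a matrix of new indeterminates. Define a matrix $B$ with a row for each copy or source, and a column for each copy or sink:

$$B_{ee'}=\begin{cases}w_e^{\mathsf T}G_iv_{e'}&\text{if } e \text{ enters } i \text{ and } e' \text{ leaves } i,\\ 0&\text{if there is no such node.}\end{cases}$$

After permuting rows and columns, $B[X\cup I,X\cup O]$ is block diagonal, with one possibly rectangular block for each node. Since the $G_i$ are generic, it is nonsingular exactly when $X$ is admissible.

For a copy $e$ of $a$ let $s_e=\gamma_et_a$, where $\gamma_e$ is another indeterminate. Let $K=F(G,\gamma)$ and

$$\Phi_z=\prod_{\tau\in I\cup O}t_\tau\ \sum_{X\subseteq E}\det B[X\cup I,X\cup O]\prod_{e\in X}s_e. \tag{2}$$

Different sets $X$ have different monomials in $\gamma$. This proves (a) and (b).

Let $\Delta$ be the diagonal matrix with entries $1/s_e$. The sum in (2) equals

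$$\Big(\prod_{e\in E}s_e\Big)\det\begin{pmatrix}B[E,E]+\Delta&B[E,O]\\ B[I,E]&B[I,O]\end{pmatrix}.$$

Form this block matrix with all the sources and sinks, and take the Schur complement of $B[E,E]+\Delta$. Multiplying the row or column of each terminal $\tau$ by $t_\tau$ gives a matrix $H$ which satisfies (c).

The next proof is the classical bound on the rank of a valuation by the transcendence degree (cf. [3]).

**Theorem 1.** If the network is linear over a field, then for any real costs the flows $x(z)$ lie in an affine space of dimension at most $pq$.

*Proof:* Order $Z^{A\cup T}$ by cost, breaking ties lexicographically. For a nonzero polynomial $g$, let $\nu(g)$ be its smallest exponent. The order is compatible with addition, so $\nu(gh)=\nu(g)+\nu(h)$, and $\nu$ extends to rational functions. A sum of nonzero terms with distinct values of $\nu$ cannot vanish.

Let $g_z=\det H[z]$. By Lemma 1, $\nu(g_z)=x(z)-x(0)$. Suppose that $pq+1$ of these vectors were linearly independent. Distinct monomials in the corresponding $g_z$ would then have distinct values of $\nu$, so these $g_z$ would be algebraically independent over $K$. This is impossible, because they are polynomials in the $pq$ entries of $H$.

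**Example.** Place the terminals at different nodes, and join every source to every sink by one arc. The demands with one source and one sink show that the bound $pq$ is attained.

For a rational function $g$ of $\epsilon$, let $\operatorname{ord}g$ be its order of vanishing at $\epsilon=0$, with $\operatorname{ord}0=\infty$. Suppose that the costs are non-negative integers, and put $t_a=\epsilon^{c_a}$. Lemma 1 gives

$$\operatorname{ord}\det H[z]=f(z). \tag{3}$$

We use this to adapt the counting method of [20].

**Theorem 2.** Fix $F$, $p$, $q$ and an integer $W\geqslant0$. Consider the networks which are linear over $F$, have non-negative integer costs, and have all finite values of $f$ at most $W$. The logarithm of the number of different functions $f$ is $O(k^3+k^2\log(W+1))$.

*Proof:* Classify the functions by their number of feasible demands and by the sum of $f(z)^2$ over these demands. There are at most $2^k(2^kW^2+1)$ classes.

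Let $f_1,\ldots,f_m$ be distinct functions of one class. Let $H_1,\ldots,H_m$ be corresponding matrices satisfying (3), taken over a common field. For a variable $p\times q$ matrix $X$, define

$$Q_i(X)=\prod_{z:\,f_i(z)<\infty}(\det X[z])^{W+1-f_i(z)}.$$

If $f_i$ and $f_j$ have different feasible sets, then $Q_i(H_j)=0$, since these sets have the same size. Otherwise,

$$\operatorname{ord}Q_i(H_j)=(W+1)\sum_zf_j(z)-\sum_zf_i(z)f_j(z),$$

where the sums are over feasible demands. The vectors $f_i$ have equal norms. Hence, for fixed $j$, the order is smallest at $i=j$ and only there.

It follows that the diagonal term of $\det(Q_i(H_j))$ has smaller order than every other term. The polynomials $Q_i$ are therefore linearly independent. They have $pq$ variables and degree at most $k2^k(W+1)$, so

$$m\leqslant\big(k2^k(W+1)+1\big)^{pq}.$$

## IV. AN EQUIVALENT SEMIDEFINITE PROGRAM

Theorem 2 gives no efficient way of reading $f(z)$ from the encoding. Theorem 1 reduces the number of variables in (1), but leaves two inequalities for each arc. For ordinary networks we now remove these inequalities.

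The idea is to replace $0\leqslant x_a\leqslant1$ by the equation $x_a(1-x_a)=0$. In a space of small dimension, few such equations are linearly independent. One semidefinite constraint then recovers all the inequalities from them. The last step is the device used for two-level polytopes in [7].

For a symmetric matrix $Y$, write $Y(S,S')=\sum_{i\in S}\sum_{j\in S'}Y_{ij}$.

**Theorem 3.** Let an ordinary network with real costs be given. There are an integer $d\leqslant pq$, feasible demands $z^j$ for $j\in D=\{0,\ldots,d\}$, and a family $\mathcal C$ of at most $d(d+1)/2$ subsets of $D$, with the following property. For every demand $z$, $f(z)$ is the value of the program

$$\text{Minimize }\sum_{j\in D}f(z^j)\,Y(\{j\},D) \tag{4}$$

subject to

$$\begin{aligned}
&\sum_{j\in D}Y(\{j\},D)\,z^j=z,\\
&Y(D,D)=1,\\
&Y(C,D-C)=0\qquad\forall C\in\mathcal C,\\
&Y\text{ is positive semidefinite.}
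\end{aligned}$$

In particular, (4) is feasible if and only if $z$ is feasible.

*Proof:* By Theorem 1, choose affinely independent flows $x^j=x(z^j)$, $j\in D$, whose affine hull contains every $x(z)$. They are 0-1 vectors. For $a\in A\cup T$ let

$$C_a=\{j\in D: x_a^j=1\}.$$

The linear forms $Y(C_a,D-C_a)$ depend only on the $d(d+1)/2$ entries of $Y$ above the diagonal. Let $\mathcal C$ consist of sets $C_a$ whose forms are a basis for the span of all these forms.

(a) Suppose that $Y$ is feasible for (4). Then $Y(C_a,D-C_a)=0$ for every $a\in A\cup T$, whether or not $C_a$ was kept. Put $x=\sum_jY(\{j\},D)\,x^j$. For every $a$,

$$\begin{aligned}
x_a&=Y(C_a,D)=Y(C_a,C_a)\geqslant0,\\
1-x_a&=Y(D-C_a,D)=Y(D-C_a,D-C_a)\geqslant0.
\end{aligned}$$

The conservation equations are linear, so $x$ satisfies them. Its terminal coordinates are $z$, and its cost is the objective of (4). Thus $x$ is feasible for (1), and the objective is at least $f(z)$.

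(b) Suppose that $z$ is feasible. Write $x(z)=\sum_j\mu_jx^j$ with $\sum_j\mu_j=1$, and put $Y=\mu\mu^{\mathsf T}$. Then $Y(\{j\},D)=\mu_j$, and

$$Y(C_a,D-C_a)=x_a(z)\,(1-x_a(z))=0.$$

Hence $Y$ is feasible for (4), with objective $f(z)$.

All the constraint coefficients in (4) are 0 or 1. The whole table is therefore determined by $d+1$ of its entries and $O(k^6)$ further bits.

**Corollary.** Suppose that the network is ordinary and that the finite values of $f$ are integers in $[0,W]$. There is a record of $O(k^6+k^2\log(W+1))$ bits from which any $f(z)$ can be computed exactly, in time polynomial in $k$ and $\log(W+1)$.

*Proof:* Store $W$ and the data of (4). Given $z$, drop the first constraint of (4). With $x$ as in part (a), add $(W+1)\sum_{\tau\in T}|x_\tau-z_\tau|$ to the objective. This term is affine in $Y$, because $0\leqslant x_\tau\leqslant1$.

Every feasible $Y$ gives a point of the polytope defined by conservation and $0\leqslant x\leqslant1$. This polytope is integral, and by part (b) every $x(z')$ is obtained from some $Y$. The new optimum is therefore

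$$\min_{z'}\ \big[f(z')+(W+1)\,\|z-z'\|_1\big].$$

It is an integer. It equals $f(z)$ if $z$ is feasible, and exceeds $W$ otherwise.

Within the affine space defined by the remaining equations, the feasible set contains the ball of radius $1/(d+1)$ around the identity matrix divided by $d+1$. It is also bounded. By affine independence, the incidence vectors of $D$ and of the sets $C_a$ span $R^{d+1}$. Let $M$ be a nonsingular matrix with $d+1$ of them as columns. Then $M^{\mathsf T}YM$ is positive semidefinite with diagonal entries at most 1. By Cramer's rule, the entries of $Y$ are at most $2^{O(k^2\log k)}$ in absolute value.

Given such inner and outer balls, the ellipsoid method approximates a semidefinite optimum in time polynomial in the input length and the logarithms of the radii and the accuracy [9]. An error smaller than $1/2$ determines the optimum exactly.

## V. AN EXISTENCE THEOREM FOR SUBNETWORKS

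We next combine Theorem 1 with the dual variables of (1). The result is related to the theorem that an unweighted undirected graph covered by few shortest paths has bounded pathwidth [6].

We use the following criterion [19]. Suppose that, for every set $S$ of nodes, one can delete at most $s$ nodes so that no component contains more than half of $S$. Then the treewidth is $O(s)$.

Regard the edges of a graph as intervals of given positive lengths, and measure distances along them. The next lemma is a weighted form of the theorem of [5]. We prove it with the random partition of [4].

**Lemma 2.** Let $\beta\geqslant2$. If every ball of every radius $R$ has total length at most $\beta R$, then the graph has treewidth $O(\beta\log\beta)$.

*Proof:* We may assume that the graph is connected and that $|S|\geqslant2$. Let $R>0$ be the least radius of a closed ball containing more than half of $S$. Let $Z$ be a maximal set of points of this ball with mutual distances greater than $R/4$.

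The balls of radius $R/8$ around the points of $Z$ are disjoint. None is the whole graph, so each has length at least $R/8$. They lie in a ball of radius $2R$, and hence $|Z|\leqslant16\beta$.

Choose $\rho$ uniformly in $(R/4,R/2)$, and order $Z$ at random. Color each point by the first member of $Z$ within distance $\rho$. The uncolored points form one more class. No colored class contains more than half of $S$, by the choice of $R$. Neither does the uncolored class, since it misses the original ball.

The color is locally constant except at points whose distance from their own color is exactly $\rho$. Almost surely no node is such a point. If $w$ is the $j$th nearest member of $Z$ to a point, it precedes all the members that are at least as near with probability at most $1/j$. Moreover, the distance from $w$ has slope $\pm1$ almost everywhere on the edges. Integrating over the ball of radius $2R$, we bound the expected number of exceptional points by

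$$\frac4R\cdot2\beta R\cdot\sum_{j=1}^{|Z|}\frac1j=O(\beta\log\beta).$$

Delete one end of each edge which contains such a point. Every remaining component has one color, and the criterion applies.

**Theorem 4.** An ordinary network with non-negative real costs has a subnetwork which contains an optimal flow for every feasible demand, and whose underlying undirected graph has treewidth $O(k^5\log k)$.

*Proof:* Add $\eta^m$ to the cost of the $m$th arc, for a sufficiently small $\eta>0$. Each $x(z)$ becomes the unique optimum, and $x(0)=0$. Choose $x^0=0,x^1,\ldots,x^d$ as in Theorem 3. Let $G$ consist of the arcs used by these flows. Then $G$ contains every $x(z)$.

By uniqueness, every cycle in the residual network of $x^j$ has positive cost. This remains true when all residual costs are slightly decreased. Shortest path distances for the decreased costs give node variables $u^j$ such that, for every arc $a=(m,n)$,

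$$v_a^j=c_a+u_m^j-u_n^j\quad\text{is}\quad\begin{cases}\text{positive}&\text{if }x_a^j=0,\\ \text{negative}&\text{if }x_a^j=1.\end{cases}$$

Give each arc $a$ of $G$ the length $\ell_a=\max_jv_a^j-\min_jv_a^j$. Here the maximum is positive and the minimum is negative.

Extend each function $u^i-u^j$ linearly over the arcs. Its increase along $a$ is $v_a^j-v_a^i$. Thus the difference of its values at two points is at most their distance.

Direct the arcs on which $x^i$ and $x^j$ differ according to the sign of $x^i-x^j$. The function $u^i-u^j$ strictly increases along each of them. They therefore contain no directed cycle, and decompose into at most $k$ paths. Taking all pairs $\{i,j\}$ gives $O(kd^2)=O(k^5)$ paths.

Assign each arc $a$ of $G$ to its path for a pair $i,j$ attaining the minimum and the maximum in $\ell_a$. The function $u^i-u^j$ increases along the whole path, and it has slope one on the assigned arcs. On a ball of radius $R$ it varies by at most $2R$. Hence the arcs assigned to one path meet the ball in total length at most $2R$. Lemma 2 now applies with $\beta=O(k^5)$.

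## VI. AN ALGORITHM

In this section the network is ordinary, the costs are non-negative integers, and an integer $W\geqslant0$ is given. Some optimal flow for each feasible demand is free of cycles, so a capacity of $k$ is as good as an infinite one. We reduce larger capacities to $k$ before splitting the arcs.

To *release* an arc is to raise its capacity from 1 to $k$. As in [15], we aim to release all but a few arcs. With costs, this is done gradually.

Let $L=k(W+1)$, and form an auxiliary network as follows. Lower every cost above $W+1$ to $W+1$. Join each source to each sink by a *direct* arc of cost $W+1$ and capacity $k$. Let $g$ be the resulting optimal cost function. Then $g(z)\leqslant L$ for every balanced $z$.

Next, place beside each original arc $a$ a *bypass* $a'$ of capacity $k$ and cost $c_a+\lambda_a$. Initially $\lambda_a=L+1$, so the bypasses do not change $g$. We decrease the integers $\lambda_a$ while preserving this property.

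Call $a$ *active* if $\lambda_a\geqslant1$. Let $U(z)$ be the set of active arcs whose bypass is used by at least one optimal flow for $z$.

**Lemma 3.** (a) $|U(z)|\leqslant L$ for every balanced $z$.

(b) If an active arc $a$ belongs to no $U(z)$, then decreasing $\lambda_a$ by one changes no optimal value.

*Proof:* (a) Treat the capacities $k$ as infinite. By linear programming duality there are node variables $u$ with

$$0\leqslant g(z)=\sum_{\tau\in O}u_\tau-\sum_{\tau\in I}u_\tau-\sum_{a=(i,j)\in A}\max(0,\,u_j-u_i-c_a),$$

where $u_\tau$ is the variable at the node of $\tau$. On a direct arc or a bypass, the increase of $u$ is at most the cost. Equality holds if some optimal flow uses that arc.

The direct arcs bound the difference of the first two sums by $L$. Each $a\in U(z)$ contributes $\lambda_a\geqslant1$ to the last sum. This proves (a).

(b) Suppose that the value for $z$ decreases. A previously optimal flow then has a negative simple residual cycle, which must traverse $a'$ forward. Before the change, the cost of this cycle was a non-negative integer, and it has dropped by one. It was therefore zero. Sending one unit around the cycle shows that $a\in U(z)$.

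It remains to find an arc as in (b) without examining all the demands. Construct $H$ as in Lemma 1 for the auxiliary network, over the rationals. For each active $a$ put $H_a=t_{a'}\,\partial H/\partial t_{a'}$. Differentiating Lemma 1(c) gives

$$\operatorname{tr}\big(H[z]^{-1}H_a[z]\big)=\frac{t_{a'}}{\Phi_z}\frac{\partial\Phi_z}{\partial t_{a'}}-\frac{t_{a'}}{\Phi_0}\frac{\partial\Phi_0}{\partial t_{a'}}. \tag{5}$$

Replace each variable $t_b$ by $\epsilon$ raised to the current cost of $b$. The last term in (5) has positive order, because $a'$ has positive cost. Hence (5) has non-negative order, and its order is zero exactly when $a\in U(z)$.

This property survives the substitution of integers for $G$ and $\gamma$, provided that the lowest coefficients of the nonzero polynomials $\Phi_z$ and $\partial\Phi_z/\partial t_{a'}$ stay nonzero. There are at most $2^k(|A|+1)$ such coefficients, each of polynomial degree. A nonzero polynomial of degree $\delta$ vanishes at a random point of $\{1,\ldots,M\}^n$ with probability at most $\delta/M$ [22]. Random integers with polynomially many bits therefore make the probability of failure exponentially small.

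A subset of a finite set of matrices $H_a$ is *dominating* if every member of the set is a linear combination of it with coefficients of non-negative order. Gaussian elimination finds a dominating subset of size at most $pq$ in polynomial time. One treats the matrices as vectors and pivots, in each coordinate, on a nonzero entry of least order.

**Releasing Algorithm**

*Step 1:* If at most $pqL$ arcs are active, stop.

*Step 2:* Compute the matrices $H_a$ with new random values. Choose a dominating subset $B_1$ of the active arcs, then a dominating subset $B_2$ of the remaining active arcs, and so on up to $B_L$.

*Step 3:* Choose an active arc $a$ outside $B_1\cup\cdots\cup B_L$. Decrease $\lambda_a$ by one and return to Step 1.

**Theorem 5.** Let an ordinary network with non-negative integer costs and an integer $W\geqslant0$ be given. In time polynomial in the input length and $W$, one can construct an ordinary network on $O(k^3(W+1))$ nodes with the following property. With probability at least $1-2^{-k}$, its function $f'$ satisfies, for all $z$,

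$$f'(z)=f(z)\ \text{ if } f(z)\leqslant W\text{ or }f(z)=\infty,\qquad f'(z)>W\ \text{ otherwise.}$$

In this event the two networks are equivalent if $W$ bounds the finite values of $f$.

*Proof:* Suppose that the arc $a$ of Step 3 belongs to some $U(z)$. The left side of (5) is linear in $H_a$ and has order zero. By domination, each $B_j$ contains an arc for which (5) also has order zero. Together with $a$, this gives $L+1$ members of $U(z)$, contrary to Lemma 3(a).

By Lemma 3(b), the algorithm therefore preserves $g$. It stops after at most $|A|(L+1)$ iterations, and all degrees in $\epsilon$ are polynomially bounded.

Release the inactive arcs in the original network. A cycle-free flow of cost $w\leqslant W$ in the released network is also a flow of cost $w$ in the auxiliary network. Thus $g(z)\leqslant w$. A flow attaining $g(z)$ without bypasses uses neither a direct arc nor an arc whose cost was lowered. Hence $f(z)\leqslant w$. Releasing any subset of the inactive arcs therefore preserves $\min(f,W+1)$.

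Run the algorithm again with all costs zero and $W=0$. Releasing arcs that are inactive in this run preserves feasibility. Keep the arcs that are active in either run, of which there are at most $pqk(W+2)$, and release the others.

Finally, retain only the nodes of the terminals and the ends of the kept arcs. Retain the kept arcs themselves. Whenever one retained node can reach another through released arcs, join them by an arc of capacity $k$ whose cost is the shortest such distance. This network has the required properties.

For $W=0$ this gives the $O(k^3)$ bound of [15].

## VII. POLYMATROID INTERSECTION: LOWER BOUNDS

We now show that the assumption of a common field cannot be dropped from Theorems 1 and 2. Only two nodes need set-constraints.

Let $J$ have $n$ elements. For $i=1,2$ let $M_i$ be a matroid on $J\cup E_i$. Suppose that each $j\in J$ has sets $S_j^i\subseteq E_i$, of size $R_i-1$, such that for all $j'\in J$,

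$$S_j^i\cup\{j'\}\text{ is independent in }M_i\text{ for both }i=1,2\quad\Longleftrightarrow\quad j'=j. \tag{6}$$

Construct a network with $R_1$ sources at a node $s$ and $R_2$ sinks at a node $t$. The elements of $J$ are parallel arcs from $s$ to $t$, with arbitrary costs $c_j$. Each element of $E_1$ is an arc from $s$ to a sink at a separate node. Each element of $E_2$ is an arc to $t$ from a source at a separate node. These arcs have cost zero and capacity one. The rank functions of $M_1$ and $M_2$ constrain the flow leaving $s$ and entering $t$, respectively. Here

$$k=|E_1|+|E_2|+R_1+R_2.$$

Let $z^j$ switch on the terminals at $s$ and $t$, together with those of $S_j^1$ and $S_j^2$. Exactly one unit must pass through $J$, and by (6) it must use arc $j$. Therefore

$$f(z^j)=c_j\qquad\forall j\in J. \tag{7}$$

This has three consequences. Any choice of optimal flows has affine dimension at least $n$. The costs $c\in\{0,1\}^J$ give $2^n$ different tables with $W=1$, so any encoding needs at least $n$ bits. Finally, if the $c_j$ are rationally independent, every equivalent network has at least $n$ arcs, whatever its integer set-constraints. This is because its optimal values are integer combinations of its arc costs.

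Part (a) below uses the two-modulus construction of Ramsey graphs [8]. The matroids of part (b) are in the spirit of those of Balcan and Harvey [2].

**Theorem 6.** There are networks satisfying (7), with $k$ arbitrarily large, in which:

(a) $M_1$ is binary, $M_2$ is ternary, and $n=k^{\Omega(\log k/\log\log k)}$;

(b) $M_1$ and $M_2$ are general matroids, and $n=2^{\Omega(k)}$.

*Proof:* (a) Let $J=\{1,\ldots,m\}^m$, and let $h(j,j')$ be the number of positions in which two words differ. Let $Q_1$ and $Q_2$ be the least powers of 2 and of 3 exceeding $\sqrt m$. Since $h\leqslant m<Q_1Q_2$, both numbers divide $h(j,j')$ only when $j=j'$.

Let $Q$ be either number, and let $\pi$ be its prime. By Lucas' theorem,

$$\binom{h(j,j')+Q-1}{Q-1}\not\equiv0\pmod\pi\quad\Longleftrightarrow\quad Q\mid h(j,j').$$

The binomial coefficient is an integer-valued polynomial of degree $Q-1$ in $m-h$. It is therefore an integer combination of the numbers $\binom{m-h}{l}$, $l<Q$.

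The number $\binom{m-h}{l}$ counts the assignments to $l$ positions which agree with both words. As a matrix indexed by $j,j'$, it has rank at most $m^{2l}$. Consequently, with $R=m^{2Q}$, there are vectors $v_j,w_j\in GF(\pi)^R$ such that

$$w_j^{\mathsf T}v_{j'}\neq0\quad\Longleftrightarrow\quad Q\mid h(j,j').$$

Represent $j$ by $v_j$. Let $E_i$ consist of all the vectors with one or two nonzero coordinates. These include a basis of every hyperplane. Take $S_j^i$ to be such a basis of the hyperplane orthogonal to $w_j$. Then (6) holds.

We have $\log k=\Theta(\sqrt m\log m)$ and $\log n=m\log m$, which proves (a).

(b) Let $n=2^m$, $L=12m$ and $R_1=R_2=3L$. Let $E$ have $12L$ elements. For each $j\in J$ choose a set $Z_j\subseteq(J\cup E)-\{j\}$, including each element independently with probability $1/2$. Let $S_j$ consist of the first $3L-1$ elements of $E\cap Z_j$. With probability tending to one, the following hold.

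(i) No $L$ of the sets $Z_j$ have $L$ common elements. For large $m$, the probability of failure is at most $n^L(2n)^L2^{-L^2}$.

(ii) Every $E\cap Z_j$ has at least $3L$ elements. By Hoeffding's inequality, the probability of failure is at most $ne^{-3L/2}$.

(iii) $|S_j\cap Z_{j'}|<2L$ whenever $j'\neq j$. By the same inequality, the probability of failure is at most $n^2e^{-L/6}$.

For $X\subseteq J\cup E$ put

$$\phi(X)=|X|+|\{j:X\subseteq Z_j\}|.$$

This function is supermodular, and deleting one element decreases it by at most one. Call $X$ *heavy* if $|X|\geqslant L$ and $\phi(X)>3L$. By (i), a heavy set has more than $2L$ elements.

We claim that the minimal heavy sets are the circuits of a matroid. Let $C\neq C'$ be two of them, and let $e\in C\cap C'$. If $|C\cap C'|\geqslant L$, then $\phi(C\cap C')\leqslant3L$ by minimality. Supermodularity gives $\phi(C\cup C')\geqslant3L+2$. If $|C\cap C'|<L$, then $|C\cup C'|\geqslant3L+2$. In both cases $(C\cup C')-\{e\}$ is heavy, which proves the circuit axiom. Let $M_1$ be this matroid.

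If $j'\in J\cap Z_j$, then $S_j\cup\{j'\}$ has $3L$ elements and lies in $Z_j$. It is heavy, and hence dependent.

On the other hand, let $X\subseteq S_j\cup\{j\}$ have more than $2L$ elements. By (iii), it lies in no $Z_{j'}$ with $j'\neq j$. It lies in $Z_j$ only if it omits $j$. Thus $\phi(X)\leqslant3L$, and $S_j\cup\{j\}$ is independent.

The complements of the $Z_j$ in $(J\cup E)-\{j\}$ have the same joint distribution as the $Z_j$. For large $m$ we may therefore assume that they also satisfy (i)–(iii). Construct $M_2$ from them, on a separate copy of $E$. Every $j'\neq j$ lies in $Z_j$ or in its complement, so (6) holds. Since $k=30L=360m$, we obtain $n=2^{k/360}$.

There are only $2^k$ demands. For general integer set-constraints, the largest possible dimension of the flows $x(z)$ is therefore $2^{\Theta(k)}$, compared with $\lfloor k^2/4\rfloor$ when they are linear over one field.
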